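# A Dichotomy for Pac-Learning the Conjunctive Tests of Finite-State List Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which recursive programs can be learned from labeled examples alone when the control structure is fixed and the tests it calls are unknown conjunctions. We answer this question for every program that classifies lists with finite-state control; cut, negation and mutually recursive auxiliary predicates are allowed. The answer depends on one pattern in the program's minimal automaton, which we call a *switch* and which can be detected in polynomial time. A program with no switch is identifiable in polynomial time from (improper) equivalence queries, with no base-case oracle. A program with a switch is not pac-predictable unless DNF is pac-predictable by polynomial-size circuits. More generally, assuming local pseudorandom generators, a program with bounded memory for test outcomes is pac-predictable exactly when its monotone block sensitivity is bounded.

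## Introduction

Learning recursive programs from random examples is one of the oldest goals of *inductive logic programming*. The difficulty lies in assigning blame. A program applies its tests to many subgoals, but the learner sees only the final answer, so a mistake does not reveal which test was wrong.

Cohen [1993] solved this problem for two-clause closed linear recursive *ij*-determinate programs by *forced simulation*. His FORCE2 algorithm runs an overly specific program on a positive example and generalizes each clause that fails. An oracle, BASECASE, tells it which clause ought to succeed. He later extended the method to any constant number of recursive calls [Cohen, 1995a], and showed that without the oracle the two-clause class is as hard as DNF [Cohen, 1995b]. These results leave two gaps.

*Unique blame.* Forced simulation needs to know which calls should have succeeded. It does not apply when the unknown tests steer the computation, or when generalizing a test can turn a positive example into a negative one.

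*No criterion for individual programs.* The hardness results show that certain syntactic classes contain a hard control structure. They do not tell a user whether the structure at hand is hard.

The second gap matters because small changes have large effects. In the following program, `t1` and `t2` are unknown conjunctions, and `components` splits a list into head and tail.

```
p(L) ← components(L,X,Xs), t1(X), !, p(Xs).
p(L) ← components(L,X,Xs), t2(X).
```

This program can be learned in polynomial time from examples alone. If the cut is removed, it is as hard as DNF.

In this paper we close both gaps for finite-state list programs. We give one algorithm and one decidable condition under which it runs in polynomial time. When the condition fails, no algorithm does, unless DNF can be learned by polynomial-size circuits. For circuit learners that assumption is necessary as well as sufficient. We describe the programs first, then the algorithm, and then prove the classification.

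## The class of programs

A *schema* is a terminating program that calls undefined predicates $t_1,\dots,t_q$, its *tests*. Each test has its own set of candidate literals and is the conjunction of an unknown subset of them. We number all the candidates $1,\dots,n$, so the target is a set $G\subseteq[n]$.

An example has two parts. The *skeleton* $e$ contains everything that the known part of the program consults. It determines the *sites* $1,\dots,T$, which are the distinct ground calls that might be made to tests. The second part gives, for each site $s$, the set $V_s\subseteq[n]$ of candidates of its test that are false there. The sites that fail are then

$$S=\{s: G\cap V_s\neq\emptyset\},$$

and the label is $f_e(S)$, the answer of the program when exactly those calls fail.

This models *ij*-determinate tests. For fixed $i$ and $j$, such a test is a conjunction of literals from a polynomially long list [Džeroski *et al.*, 1992; Cohen, 1995a]. Conversely, any sets $V_s$ can be realized by unary background predicates. As in Cohen's work, the learner must succeed for every background theory, and hence for all $n$ and all $V_s$.

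A schema is *pac-predictable* if it can be learned to error $\epsilon$ with confidence $1-\delta$, under every distribution, in time polynomial in $n$, the example size, $1/\epsilon$ and $1/\delta$. It is *identifiable* if it can be learned exactly in polynomial time from equivalence queries, which implies pac-predictability [Angluin, 1988]. In both models a hypothesis may be any procedure that runs in polynomial time. Prediction *by circuits* also allows polynomial advice that depends only on the size parameters.

**List schemas.** In a *finite-state list schema* the skeleton is a word over a finite alphabet $\Sigma$, with one letter and $q$ sites for each list element. The label is computed by a finite automaton over $\Sigma\times 2^{[q]}$, which reads each element's letter and its set of failed tests. This covers any fixed set of unary predicates defined by recursion on the tail of the list, with cut and negation allowed. The truth values of these predicates form the state of a right-to-left automaton, and regular languages are closed under reversal.

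A word $u'$ *relaxes* a word $u$ if it is obtained from $u$ by turning some failures into successes. A *switch* consists of two distinct states $p,r$ of the minimal deterministic automaton, a word $u$, and a relaxation $u'$ of $u$, such that

$$p\cdot u=p,\qquad r\cdot u=r,\qquad p\cdot u'=r .$$

**Bounded memory.** An *ordered branching program of width $w$* has layers of states $Q_0,\dots,Q_T$, each of size at most $w$. It moves from $Q_{s-1}$ to $Q_s$ according to whether site $s$ fails, and its final state gives the label. A schema has *memory $w$* if such a program for $f_e$ can be built from $e$ in polynomial time. Any polynomial-time computation on the skeleton is therefore allowed, such as following the subgoals of *append* or *multiply*. Only the memory of test outcomes is limited. A list schema with $m$ states has memory $m2^q$.

**Sensitivity.** Let $h$ be any function on sets of sites. A block $B\subseteq S$ is *sensitive* at $S$ if $h(S\setminus B)\ne h(S)$. The *sensitivity* of $h$ is the largest number of disjoint sensitive blocks at any $S$. This is the monotone block sensitivity of Knop *et al.* [2021]. Here it counts the disjoint ways in which generalizing the tests could change an answer. The sensitivity of a schema is the supremum over all its functions $f_e$.

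## The REFUTE learning algorithm

A *rule list* for $f_e$ is a sequence of rules $K\to c$, where $K$ is a set of sites and the last rule has $K=\emptyset$. The value $f_e(S)$ must be the label $c$ of the first rule with $K\subseteq S$. The *width* of the list is the largest $|K|$. Such lists are decision lists [Rivest, 1987] with monotone terms.

Figure 1 shows the algorithm, which assumes a rule list of width $b$ for each skeleton. FORCE2 discards single literals. REFUTE discards small *combinations* of literals, as does Valiant's [1984] algorithm for $k$-CNF.

```
program REFUTE
  Alive := all sets of at most b candidate literals
  while predict has a counterexample x do
    remove from Alive the set Z that predict used on x
  endwhile
end

subroutine predict(x)
  for each rule K → c for the skeleton of x, in order, do
    if some Z in Alive meets V_s for every site s in K then
      return c
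  endfor
end
```

Figure 1: The REFUTE algorithm

Consider the program in the introduction, and let $a_j$ and $b_j$ be the calls to `t1` and `t2` on the $j$th element. A rule list is

$$\{a_1,b_1\}\to0,\quad \{a_1\}\to1,\quad \{a_2,b_2\}\to0,\quad \{a_2\}\to1,\quad\dots,\quad \emptyset\to0 .$$

Suppose a positive example has $V_{a_1}=\{round\}$ and $V_{b_1}=\{heavy\}$. The first rule fires and predicts wrongly. REFUTE concludes that the target does not contain both literals, without deciding which one to blame.

**Lemma 1.** *If rule lists of constant width $b$ can be built in polynomial time, then REFUTE identifies the schema with at most $(n+1)^b$ counterexamples.*

*Proof.* We show that no subset of $G$ is ever removed. Assume none has been so far, and let $K^*$ be the first rule contained in $S$. This rule can fire, using one literal from $G\cap V_s$ for each $s\in K^*$. A wrong prediction must therefore come from an earlier rule $K$. Some site $s\in K$ does not fail, so $G\cap V_s=\emptyset$. The set $Z$ meets $V_s$, so $Z\not\subseteq G$. Each counterexample removes one of at most $(n+1)^b$ sets. ∎

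It remains to determine when narrow rule lists exist, and whether anything can be learned when they do not.

## Formal results

**Theorem 1.** *Fix a finite-state list schema.*

*(a) If it has no switch, it is identifiable.*

*(b) If it has a switch and is pac-predictable, even by circuits, then polynomial-size DNF is pac-predictable by circuits.*

*(c) Whether it has a switch can be decided in time polynomial in the size of its automaton.*

The second theorem permits an arbitrary family of skeletons, whose sensitivity might grow very slowly. It uses Assumption 2.1 of Daniely and Vardi [2021].

**Local generator assumption.** For every constant $\sigma>1$ there are a constant $a$ and a predicate $P:\{0,1\}^a\to\{0,1\}$ with the following property. Draw a uniform $z\in\{0,1\}^N$ and $N^\sigma$ independent uniform $a$-tuples of distinct indices. No probabilistic polynomial-time algorithm, given the tuples, distinguishes the labels $P(z_{i_1},\dots,z_{i_a})$ from random bits with advantage above $1/3$.

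**Theorem 2.** *A schema with bounded memory and bounded sensitivity is identifiable. Under the local generator assumption, no schema with unbounded sensitivity is pac-predictable.*

Both positive results rest on the following normal form. Its width does not depend on the number of sites.

**Theorem 3.** *Let $f$ have sensitivity at most $k\ge1$ and an ordered branching program of width $w$. Then $f$ has a rule list of width $(2kw)^{O(w)}$. For fixed $k$ and $w$, the list can be built from the branching program in polynomial time.*

### Constructing the rule list

A *probe* is an ordered list of sets of sites, possibly with repetitions, ending with $\emptyset$. Its answer is the position of the first set contained in $S$.

**Lemma 2.** *Suppose a polynomial-time procedure computes $f(S)$ using at most $c$ adaptive probes, each listing sets of size at most $b$. Then $f$ has a rule list of width $bc$, which can be built in polynomial time when $c$ is constant.*

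*Proof.* Run the procedure on every possible sequence of answers, stopping with an arbitrary output if it exceeds its bounds. Each run gives a rule, whose set is the union of the sets selected and whose label is the output. Order the runs lexicographically. The true run has its union inside $S$. An earlier run first departs from it by selecting an earlier set in some probe, and that set is not inside $S$. ∎

**Lemma 3.** *If $h$ has sensitivity at most $\kappa$, every set $S$ has a subset $A$ with $|A|\le\kappa$ and $h(A)=h(S)$.*

*Proof.* Take a minimal $A\subseteq S$ with $h(A)=h(S)$. Each of its elements is a sensitive block at $A$. ∎

*Proof of Theorem 3.* Reduce the branching program, so that every state is reachable and any two states of a layer are distinguished by some continuation. For an interval $I$ of sites, let $\delta_I(S)$ be the map from the layer before $I$ to the layer after $I$. It depends only on $S\cap I$. We compose maps from left to right, and the *rank* of a map is the size of its image. Put $\kappa=kw^2$.

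*Claim 1. Each function $\delta_I$ has sensitivity at most $\kappa$.*

A block $B$ that is sensitive at $S$ changes the image of some state $p$ to a different state $p'$. Fix the pair $(p,p')$. Choose failures $X$ before $I$ that lead to $p$, and failures $Y$ after $I$ that distinguish $p'$ from the original image. Then $B\cap I$ is sensitive for $f$ at $X\cup(S\cap I)\cup Y$. So at most $k$ disjoint blocks share a pair, and there are at most $w^2$ pairs. This proves Claim 1.

Now fix $S$. For a nonempty interval $I$, define

$$\rho(I)=\min_{A\subseteq S}\ \operatorname{rank}\delta_I(A).$$

If $J$ is a nonempty subinterval of $I$, then $\rho(J)\ge\rho(I)$.

For $d=w+1,w,\dots,1$ we construct a procedure $\mathrm{EVAL}_d$. It computes $\delta_I(S)$ with at most $c_d$ probes, provided that $I$ is empty or $\rho(I)\ge d$. When $d=w+1$ the interval must be empty, so $c_{w+1}=0$. When $d=1$ the condition always holds, so $\mathrm{EVAL}_1$ computes $f(S)$.

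Suppose $\mathrm{EVAL}_{d+1}$ has been constructed and $\rho(I)\ge d$. Call a nonempty subinterval $J$ of $I$ *low* if $\rho(J)=d$.

*Claim 2. If a subinterval $J$ of $I$ contains $\kappa+1$ disjoint low intervals, then $\delta_J(S)$ has rank $d$.*

The rank is at least $d$. Suppose it is larger. In each low interval, deleting some block of $S$ gives that interval rank $d$. This gives $J$ rank at most $d$, and so changes $\delta_J$. The $\kappa+1$ blocks are disjoint, contrary to Claim 1. This proves Claim 2.

Call a subinterval $J$ of $I$ a *pivot* if it can be split into consecutive nonempty intervals $J_1,J_2,J_3$, with sets $A_i\subseteq S\cap J_i$, such that

- $\delta_{J_1}(A_1)$ and $\delta_{J_3}(A_3)$ both have rank $d$, and
- $\delta_J(A_1\cup A_2\cup A_3)\neq\delta_J(A_1\cup A_3)$.

*Claim 3. The interval $I$ contains at most $\kappa$ disjoint pivots.*

Given disjoint pivots, let $A\subseteq S$ be the union of all their sets $A_i$. Fix one pivot and write

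$$\delta_I(A)=\alpha\,\phi_1\phi_2\phi_3\,\beta,\qquad \phi_i=\delta_{J_i}(A_i).$$

This map has rank at least $d$, while $\phi_1$ and $\phi_3$ have rank exactly $d$. Hence $\alpha\phi_1$ has the same image as $\phi_1$, and $\beta$ is injective on the image of $\phi_3$.

Deleting $A_2$ replaces $\phi_2$ by $\phi_2'=\delta_{J_2}(\emptyset)$ and leaves the other factors alone. By the definition of a pivot, $\phi_2\phi_3$ and $\phi_2'\phi_3$ differ at some state in the image of $\phi_1$. That state is reached by $\alpha\phi_1$, and $\beta$ preserves the difference. So $A_2$ is sensitive for $\delta_I$ at $A$. The pivots thus give disjoint sensitive blocks at the same set $A$, and Claim 3 follows from Claim 1.

By Lemma 3 and Claim 1, an interval is low exactly when some subset of $S$ of size at most $\kappa$ gives it rank $d$. Similarly, each set $A_i$ in a pivot can be shrunk to size $\kappa$ without changing its map. Whether given sets witness these properties can be checked without knowing $S$; only their inclusion in $S$ is unknown. We can therefore list all possible witnesses, sorted by the relevant endpoint. In this way a single probe finds, within a given interval, any one of the following, or reports that there is none:

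- the shortest low prefix;
- the shortest low suffix;
- a pivot with the least right endpoint.

$\mathrm{EVAL}_d$ has two stages.

*Stage 1: cut the pivots.* Find a pivot in $I$ with the least right endpoint, and call its last site a *cut*. Repeat on the part of $I$ after the cut until no pivot remains. The pivots found are disjoint, so there are at most $\kappa$ cuts. Read each cut with one probe. The cuts leave at most $\kappa+1$ *gaps*, none of which contains a pivot. It remains to compute the map of each gap.

*Stage 2: evaluate a gap $J$.* Find the shortest low prefix of $J$. Without its last site, this prefix is empty or has $\rho>d$. Its map can thus be computed by $\mathrm{EVAL}_{d+1}$ and one more probe. Remove the prefix and repeat, $\kappa+1$ times in all. Then remove $\kappa+1$ shortest low suffixes in the same way.

If some search finds nothing, the remaining interval is empty or has $\rho>d$. We evaluate it with $\mathrm{EVAL}_{d+1}$ and compose the maps.

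Otherwise $J=J_1J_2J_3$, where $J_1$ and $J_3$ are the parts removed. Their maps are known, and both have rank $d$ by Claim 2. Since $J$ is not a pivot,

$$\delta_J(S)=\delta_{J_1}(S)\,\delta_{J_2}(\emptyset)\,\delta_{J_3}(S).$$

The middle of the gap therefore needs no probes, however long it is.

Counting probes gives

$$c_d\le 2\kappa+1+2(\kappa+1)^2(c_{d+1}+2),$$

so $c_1=(2\kappa)^{O(w)}$. Every listed set has size at most $3\kappa$, and Lemma 2 completes the proof. ∎

### Switches and sensitivity

**Lemma 4.** *A list schema with a switch has, for every $s$, a skeleton of length $O(s)$ and sensitivity at least $s$. A list schema with no switch has bounded sensitivity.*

*Proof.* Given a switch, let the word $x$ lead to $p$, and let $y$ distinguish $p$ from $r$. In the word $xu^sy$, relaxing any one copy of $u$ to $u'$ changes the label. This gives $s$ disjoint sensitive blocks.

Now suppose there is no switch, and let $\eta(v)$ be the map on states induced by a word $v$. We claim that if $\eta(v)=g$ is idempotent and $v'$ relaxes $v$, then

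$$g\,\eta(v')\,g=g.\tag{1}$$

Take any state $p_0$, and put $p=p_0g$ and $r=p\,\eta(v')\,g$. The word $u=vv$ fixes both states, and its relaxation $v'v$ takes $p$ to $r$. As there is no switch, $p=r$, which proves (1).

Simon's [1990] factorization forest theorem gives a constant $H$, depending only on the automaton, with the following property. Every nonempty word has a factorization tree of height at most $H$ whose leaves are its letters. Each inner node either has two children, or has children that $\eta$ maps to one common idempotent.

Mark the leaves that can be reached from the root by always taking a first or a last child. There are at most $2^H$ of them. Relaxing unmarked letters does not change $\eta$. This follows by induction on the tree: it is immediate at a node with two children, and at any other node it follows from (1), with $v$ the concatenation of the middle children. Every sensitive block thus contains a site at a marked letter, so the sensitivity is at most $q2^H$. ∎

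### Hardness

*Unambiguous DNF* is the problem of pac-predicting a DNF formula under distributions on which no example satisfies two terms.

**Lemma 5.** *Suppose $f_e$ has disjoint sensitive blocks $B_1,\dots,B_s$ at $S_0$. Then unambiguous $s$-term DNF over $v$ variables reduces to predicting the schema on the single skeleton $e$, with $n=q(2sv+1)$.*

*Proof.* Let the formula be $F=\tau_1\vee\dots\vee\tau_s$. Give each test a candidate $*$, and a candidate $(j,\ell)$ for each $j\le s$ and each Boolean literal $\ell$. In the target, each test contains $*$ and all $(j,\ell)$ with $\ell\in\tau_j$.

Map an assignment $x$ to an example as follows. At a site in $B_j$, the false candidates are the $(j,\ell)$ with $\ell$ false at $x$. At any other site in $S_0$, only $*$ is false. Elsewhere no candidate is false.

The failing sites are those of $S_0$, less the blocks $B_j$ with $\tau_j(x)=1$. At most one term is true, so the label is $f_e(S_0)\oplus F(x)$. ∎

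Sensitivity says nothing about what happens when two blocks are deleted together, so this argument does not reach general DNF. The next lemma removes the restriction. Its proof uses the standard hybrid and minimax arguments; compare Vadhan [2017] and Impagliazzo [1995].

**Lemma 6.** *If unambiguous DNF is pac-predictable by circuits, then so is DNF.*

*Proof.* Run the assumed learner on an even mixture of a distribution $X^+$ of positive examples and a distribution $X^-$ of negative ones. This gives a polynomial-size randomized circuit $\mathcal A$ that receives $m$ examples from each, together with a test point whose source is chosen by a fair coin. When the mixture is unambiguous, $\mathcal A$ guesses the coin with probability at least $0.9$.

Fix $s$ and $v$. A *task* is a triple $(D^+,D^-,\tau)$ consisting of two distributions on $\{0,1\}^v$ and a term, with $D^+(\tau)\ge1/s$ and $D^-(\tau)=0$. Any distributions of positive and negative examples of an $s$-term formula form a task with one of its terms.

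We consider circuits that receive samples from $D^+$ and $D^-$ and one further point $x$. The *advantage* of such a circuit is its acceptance probability for $x\sim D^+$ minus its acceptance probability for $x\sim D^-$.

*Step 1: a circuit for each distribution on tasks.* Let $\Pi$ be a finitely supported distribution on tasks. We use $\mathcal A$ for $L$ terms over $Lv$ variables. Since $m$ is polynomial in $L$ and $v$, we can choose $L=\mathrm{poly}(s,v)$ with $(m+1)(1-1/s)^L\le0.1$.

Draw $L$ independent tasks $(D_j^+,D_j^-,\tau_j)$ from $\Pi$. For $0\le t\le L$, define a distribution $H_t$ on tuples $(x_1,\dots,x_L)$ by drawing the coordinates in order. Draw $x_j$ from $D_j^+$ if $j\le t$ and no earlier $x_i$ satisfies $\tau_i$. Otherwise draw it from $D_j^-$.

Consider the formula $\bigvee_j\tau_j(x_j)$. Under $H_0$ no term is true. Under $H_L$ exactly one is true, except with probability at most $(1-1/s)^L$. Let *experiment $t$* run $\mathcal A$ with $X^+=H_t$ and $X^-=H_0$, and let $a_t$ be its success probability, averaged over the tasks. Then $a_0=1/2$ and $a_L\ge0.8$. Hence $a_t-a_{t-1}\ge0.3/L$ for some $t$.

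Experiments $t$ and $t-1$ differ only in coordinate $t$ of the at most $m+1$ tuples drawn from $X^+$. Reserve a point $y_i$ for the $i$th such tuple, to be used as coordinate $t$ if no earlier term is satisfied. Drawing every $y_i$ from $D_t^+$ gives experiment $t$, and drawing every $y_i$ from $D_t^-$ gives experiment $t-1$. All later coordinates come from the distributions $D_j^-$ in both experiments, so neither one evaluates $\tau_t$.

Change the source of the $y_i$ one at a time. One of these changes raises the success probability by at least

$$\gamma=\frac{0.3}{L(m+1)} .$$

Treat that $y_i$ as the point $x$, and accept when $\mathcal A$ guesses correctly. Now fix the other tasks, their samples and all coins at their best values. We obtain a circuit with average advantage at least $\gamma$ under $\Pi$. Its size is bounded by a polynomial that does not depend on $\Pi$.

*Step 2: one learner for all tasks.* There are finitely many circuits of this size. By the minimax theorem, some distribution on them has advantage at least $\gamma$ on every task. By Hoeffding's inequality and a union bound over all inputs, a polynomial-size multiset of circuits reproduces every acceptance probability to within $\gamma/4$. We use this multiset as advice. A random member has advantage at least $\gamma/2$ on every task.

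Consider any $s$-term formula and any distribution. If the probability of a positive label differs from $1/2$ by at least $\gamma/8$, a constant hypothesis has accuracy at least $1/2+\gamma/8$. Otherwise both kinds of example are easy to sample, and the advice gives a hypothesis with expected accuracy at least $1/2+\gamma/4-\gamma/8$. Repeated trials and validation give a weak learner, and boosting [Schapire, 1990] completes the proof. ∎

### Proofs of the main theorems

*Proof of Theorem 2.* The first statement follows from Theorem 3 and Lemma 1.

For the second we use the formulas of Daniely and Vardi [2021], whose unambiguity is noted by Joshi *et al.* [2026]. Encode a tuple $(i_1,\dots,i_a)$ by $aN$ bits, where $x_{j,i}=1$ exactly when $i\neq i_j$. For $\beta\in P^{-1}(1)$, let

$$\tau_\beta=\bigwedge_{j\le a}\ \bigwedge_{i:\,z_i\ne\beta_j}x_{j,i}.$$

This term is true exactly when $(z_{i_1},\dots,z_{i_a})=\beta$. The generator's labels are thus given by an unambiguous formula with at most $2^a$ terms.

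Suppose a schema with unbounded sensitivity is pac-predictable. For each constant $a$, some fixed skeleton has sensitivity at least $2^a$. By Lemma 5, the labels can be learned with $\epsilon=\delta=1/20$ in time $O(N^c)$, where $c$ does not depend on $a$. Take $\sigma=c+1$, run the learner for that long, and predict an unused label. The prediction is right with probability at least $0.9$ for generated labels, and with probability $1/2$ for random ones. This contradicts the assumption. ∎

*Proof of Theorem 1.* Part (a) follows from Lemma 4 and the first statement of Theorem 2. For (b), Lemmas 4 and 5 give a polynomial reduction from unambiguous DNF, and Lemma 6 applies.

For (c), form a graph on triples of states of the minimal automaton. Put an edge from $(p_1,p_2,p_3)$ to $(p_1\cdot a,\ p_2\cdot a,\ p_3\cdot a')$ whenever the letter $a'$ relaxes the letter $a$. A switch is a path from $(p,r,p)$ to $(p,r,r)$ with $p\ne r$. ∎

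**Corollary 1.** *The finite-state list schemas that are pac-predictable by circuits are exactly those with no switch, if and only if DNF is not pac-predictable by circuits.*

*Proof.* One direction is Theorem 1. For the other, the schema "some element passes $t$" has a switch, and on lists of length at most $T$ it is a $T$-term DNF formula. ∎

The learner need not know the schema in advance.

**Corollary 2.** *Fix $k$ and $w$. Given polynomially many schemas of memory $w$ and sensitivity at most $k$, whose branching programs can be built within a common polynomial time bound, their union is identifiable.*

*Proof.* Run REFUTE on each schema in turn, predicting 0 if no rule fires. Abandon a schema when it exceeds the bound of Lemma 1. The correct schema is never abandoned. ∎

For example, one may range over all switch-free automata of a fixed size, and also, as FORCE2 does, over all choices of the recursive literal.

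## Some programs classified

Table 1 applies the criterion to some simple programs. Each entry can be checked on an automaton with at most five states.

Table 1: Some finite-state list schemas

| No switch (identifiable) | Switch (DNF-hard for circuits) |
|---|---|
| every element passes $t$ | some element passes $t$ |
| exactly three elements fail $t$ | exactly three elements pass $t$ |
| no two adjacent elements fail $t$ | no two adjacent elements pass $t$ |
| the first element to fail $t_1$ passes $t_2$ | the first element to pass $t_1$ passes $t_2$ |
| the last element to fail $t_1$ passes $t_2$ | an even number of elements fail $t$ |

Theorem 2 also measures what BASECASE contributes. Consider Cohen's two-clause program with a fixed recursive literal. Suppose a hint marks $c$ subgoals on the chain as the only ones at which the base clause may apply. This schema has bounded memory.

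Its sensitivity is exactly $c$. Each marked subgoal gives one possible proof, and a sensitive block must remove every failure from one of these proofs. Two disjoint blocks cannot repair the same proof. Equality holds when only the base tests fail.

FORCE2 is the case $c=1$, and any constant $c$ is enough. Under the local generator assumption, no hint of this form suffices if $c$ is unbounded.

Finally, Theorem 3 does not extend from lists to trees.

**Proposition 1.** *For each $\ell\ge2$, a three-state tree automaton computes a function of $3^\ell$ sites that has sensitivity at most 3 and no rule list of width less than $\ell$.*

*Proof.* Put the sites at the leaves of a complete ternary tree of depth $\ell$, and number the children of each node modulo 3. A node is *occupied* if its subtree contains a failing site. Walk down from the root as follows. If one child is occupied, enter it. If exactly the children $i$ and $i+1$ are occupied, enter $i$. If none or all are occupied, answer 0. At a leaf, answer 1 exactly when it is child number 0.

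A bottom-up automaton needs only to record whether a subtree is occupied and, if so, its answer. If the walk reaches a leaf, every sensitive block contains that leaf. If it stops at a node with three occupied children, choose a failing leaf under each; every sensitive block contains one of these. So the sensitivity is at most 3.

Call $S$ *binary* if it is nonempty and every occupied inner node has exactly two occupied children. Given a rule list of width less than $\ell$, let $K$ be the first rule contained in some binary set. All binary sets containing $K$ then receive the same label.

Follow the walk for as long as $K$ meets two children. Each step leaves an element of $K$ behind. We therefore reach a node of depth at most $\ell-2$ at which $K$ meets at most one child, say $i$. Occupy the children $i-1$ and $i$. The walk enters $i-1$, an inner node whose subtree avoids $K$. That subtree can be filled to give either answer, and the rest can be completed to a binary set containing $K$. This is a contradiction. ∎

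## Concluding remarks

We have determined which finite-state list programs allow their conjunctive tests to be learned from examples alone, assuming DNF is hard for circuits. Forced simulation succeeds because BASECASE leaves one way to repair a failed proof. With bounded memory, it is enough that the number of disjoint repairs be bounded. The learner never has to discover which repair was right.

The closest earlier results are Cohen's [1993; 1995a; 1995b]. The schema "some element passes $t$" is multiple-instance learning, whose connection with DNF was shown by Auer *et al.* [1998]. For more general ways of combining hidden labels, Sabato and Tishby [2012] bound the sample complexity and give a reduction to an agnostic learner, and Wang *et al.* [2023] give statistical conditions for learnability. We know of no earlier computational classification of all finite-state combinations. Knop *et al.* [2021] use monotone block sensitivity in communication complexity, with bounds that involve polynomial sparsity. The switch resembles Weber and Seidl's [1991] criterion for infinite ambiguity, and induction on rank is a standard method in semigroup theory.

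The results have clear limits. REFUTE outputs a predictor rather than a logic program, and we have not implemented it. Its exponent can be large. Some dependence on the schema is unavoidable under the local generator assumption, by the proof of Theorem 2, but our bound is probably far from tight. The classification also concerns yes/no labels, and says nothing about examples that display an output list.

The main open question is whether bounded sensitivity suffices for polynomial-time learning without bounded memory. The tree program of Proposition 1 is a concrete first case. Three probes per level give a learner that runs in time $n^{O(\log T)}T^{O(\log T)}$, and we do not know whether polynomial time is possible.
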